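\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bk}{\mathbf{k}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sumk}{\sum_{\bk\in\bK}}

\begin{document}

\title[Residuals from a Radon regression]
{A short proof of the expansion of the residual empirical process
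in Radon regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kutta, Bissantz, Chown and Dette proved that the empirical distribution
function of the residuals from a spectral cutoff estimator in a tomographic
regression model is asymptotically linear. We give a short and elementary
proof of their theorem, under weaker assumptions on the errors. The fitted
values are compared with a least squares projection, after which a single
union bound controls the empirical process. The functional central limit
theorem follows, with a corrected constant in the covariance.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A tomographic scanner records noisy averages of an unknown attenuation
profile $g$ along chords of the unit disc. A standard description of such
data is the inverse regression model
\begin{equation}\label{model}
 Y_\bk=\Rad g(z_\bk)+\eps_\bk,\qquad \bk\in\bK .
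\end{equation}
The $n=|\bK|$ errors $\eps_\bk$ are independent copies of a centred variable
$\eps$ with distribution function $\FF$, each design point $z_\bk$ specifies
a chord, and
\begin{equation}\label{radon}
 \Rad g(s,\phi):=\frac12\int_{-1}^1
 g\big(s\cos\phi-u\sqrt{1-s^2}\sin\phi,\
       s\sin\phi+u\sqrt{1-s^2}\cos\phi\big)\,du
\end{equation}
is the normalized Radon transform (see \citet{Nat86} and \citet{JS90} for
background). An estimator $\hat g$ produces residuals
$\hat\eps_\bk:=Y_\bk-\Rad\hat g(z_\bk)$. Checks of the model can then be
based on
\[
 \hat\FF_n(t):=\sumk w_\bk\ind\{\hat\eps_\bk\le t\},\qquad t\in\RR,
\]
where the $w_\bk$ are the quadrature weights of the design.

For the spectral cutoff estimator, \citet[Theorem 3.6]{KBCD19} showed that
passing from errors to residuals changes the empirical distribution function
by a term that is linear in the errors, up to a uniform remainder
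$o_P(n^{-1/2})$. We know of no other proof of this theorem. Their argument
establishes almost sure uniform rates for $\hat g$ and its derivatives,
places $\hat g-g$ in an infinite-dimensional smoothness class, bounds the
bracketing entropy of that class, and verifies the four conditions of an
equicontinuity theorem for triangular arrays. Arguments through such function
classes are also used in direct regression \citep{AVK01}, in deconvolution
\citep{BCD16} and in functional linear models \citep{NS25}.

We show that in model \eqref{model} all of these steps can be dropped. The
residuals depend on $\hat g$ only through the vector of fitted values, and
this vector lies in a fixed linear space of dimension $o(n^{1/8})$. By the
midpoint rule it is within $o_P(n^{-1/2})$ of the least squares fit in that
space, so that a second moment calculation gives everything we need to know
about the estimator. Because the dimension is so small, Bernstein's inequality
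and one union bound then replace the equicontinuity theorem. No chaining is
involved, either directly or through a quoted result. The hypotheses become
weaker as well. We need a finite error variance instead of a moment of order
$\kappa>3$. For a profile of smoothness $v$ we need $v\ge5$ instead of $v>5$,
and a H\"older exponent $\zeta>3/v$ for the error density instead of
$\zeta>4/(v-1)$.

Our approach is closest to the work on residuals in linear models of growing
dimension by \citet{Por86}, \citet{Mam96}, \citet{LW99} and \citet{CL01}.
Discretizing by monotonicity and applying an exponential inequality is a
standard technique in that setting. In particular, \citet{CL01} obtain the
limit of the residual process for estimators whose fitted values have mean
error and mean squared error of the same order as under least squares. These
are the two quantities that we control. Their result concerns a linear model
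and an error density with a bounded derivative, so it does not cover the
theorem considered here. The comparison of an empirical Gram matrix with the
identity is familiar from series estimation \citep{New97}. The count of the
cells cut out by hyperplanes goes back to Schl\"afli, and its use for
empirical processes to \citet{VC71}. Our contribution is the reduction of the
tomographic problem to these elementary tools.

Section \ref{sec2} recalls the design and the estimator, and Section
\ref{sec3} states the results. They are proved in Appendix \ref{appA}.
Appendix \ref{appB} contains the cell count and the classical results that we
quote. No result of \citet{KBCD19} is used.

\section{Estimation in the Radon regression model}\label{sec2}

The setting described in this section is that of \citet{KBCD19}.

\subsection{The Radon transform}

Let $\mu$ be the uniform distribution on the closed unit disc $\mathcal B$,
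and equip $\mathcal D:=[0,1]\times[0,2\pi]$ with the probability measure
$d\lambda:=2\pi^{-2}\sqrt{1-s^2}\,ds\,d\phi$. For $(l,m)$ in
$\mathcal N:=\{(l,m):m\in\mathbb N_0,\ l=m,m-2,\dots,-m\}$ put
\[
 \varphi_{(l,m)}(r,\theta):=\sqrt{m+1}\,R_m^{|l|}(r)e^{il\theta},
 \qquad
 \psi_{(l,m)}(s,\phi):=U_m(s)e^{il\phi}.
\]
Here $R_m^{|l|}$ is Zernike's radial polynomial and $U_m$ is the Chebyshev
polynomial of degree $m$ given by
$U_m(\cos\alpha)=\sin((m+1)\alpha)/\sin\alpha$. Thus $\psi_{(0,0)}=1$ and
\begin{equation}\label{cheb}
 |U_m(s)|\le\min\big\{m+1,\ (1-s^2)^{-1/2}\big\},\qquad -1\le s\le1 .
\end{equation}
The bounded operator
$\Rad:\mathcal L^2(\mathcal B,\mu)\to\mathcal L^2(\mathcal D,\lambda)$ has the
following singular value decomposition \citep{Dea83,JS90}: the
$\varphi_{(l,m)}$ form an orthonormal basis, the $\psi_{(l,m)}$ are
orthonormal, and $\Rad\varphi_{(l,m)}=(m+1)^{-1/2}\psi_{(l,m)}$.

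Write $R(l,m):=\int\Rad g\,\overline{\psi_{(l,m)}}\,d\lambda$. For $v\ge1$ the
smoothness class $\mathfrak O(v)$ consists of the continuous functions
$g:\mathcal B\to\RR$ with
\[
 \sum_{(l,m)\in\mathcal N}(m+1)^v|R(l,m)|<\infty .
\]
For such $g$ the expansion
\begin{equation}\label{series}
 \Rad g=\sum_{(l,m)\in\mathcal N}R(l,m)\psi_{(l,m)}
\end{equation}
holds at every point of $\mathcal D$. Indeed, it holds in
$\mathcal L^2(\mathcal D,\lambda)$, the left side is continuous by
\eqref{radon}, and the series converges uniformly by \eqref{cheb}.

\subsection{Design}

Let $n=pq$ and $\bK:=\{0,\dots,q-1\}\times\{0,\dots,p-1\}$. To
$\bk=(k_1,k_2)$ we attach the rectangle
\[
 B_\bk:=\Big[\frac{k_1}{q},\frac{k_1+1}{q}\Big]\times
        \Big[\frac{2\pi k_2}{p},\frac{2\pi(k_2+1)}{p}\Big].
\]
The weight $w_\bk$ is its mass and the design point
$z_\bk=(s_\bk,\phi_\bk)$ is its barycentre:
\begin{equation}\label{bary}
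 w_\bk:=\lambda(B_\bk),\qquad \int_{B_\bk}(z-z_\bk)\,d\lambda(z)=0 .
\end{equation}
The weights sum to one. By the mean value theorem there are points
$u_{k_1}\in(k_1/q,(k_1+1)/q)$ with
\begin{equation}\label{weights}
 0<w_\bk=\frac{4}{\pi n}\sqrt{1-u_{k_1}^2}\le\frac2n .
\end{equation}
Limits are taken as $q\to\infty$ with $p=p(q)$, under the following condition.

\begin{assumption}\label{ass}
The ratio $p/q$ is bounded away from zero and infinity.
\end{assumption}

\subsection{The spectral cutoff estimator}

We use a bandwidth $t_n\in\mathbb N$ of exact order
\begin{equation}\label{band}
 t_n\asymp(n/\log n)^{\frac1{2(v+3)}} .
\end{equation}
The set $\mathcal N_n:=\{(l,m)\in\mathcal N:m\le t_n\}$ has
$D_n:=(t_n+1)(t_n+2)/2\le3t_n^2$ elements. The estimator is
\[
 \hat g:=\sum_{(l,m)\in\mathcal N_n}\sqrt{m+1}\,\hat R(l,m)\varphi_{(l,m)},
 \qquad
 \hat R(l,m):=\sumk w_\bk Y_\bk\overline{\psi_{(l,m)}(z_\bk)} .
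\]
It is real valued, since the terms with indices $l$ and $-l$ are conjugate.
The singular value decomposition gives
\begin{equation}\label{fit}
 \Rad\hat g=\sum_{(l,m)\in\mathcal N_n}\hat R(l,m)\psi_{(l,m)} .
\end{equation}

\section{The residual empirical process}\label{sec3}

From now on we work with vectors indexed by $\bK$. We equip $\CC^\bK$ with the
inner product $\langle x,y\rangle_n:=\sum_\bk w_\bk x_\bk\overline{y_\bk}$ and
its norm $\|\cdot\|_n$. Let $\one$ be the vector of ones, and put
\[
 Y:=(Y_\bk)_\bk,\qquad \boldsymbol\eps:=(\eps_\bk)_\bk,\qquad
 h:=\big(\Rad g(z_\bk)\big)_\bk,\qquad
 \Delta:=\big(\Rad\hat g(z_\bk)\big)_\bk-h ,
\]
so that $\hat\eps_\bk=\eps_\bk-\Delta_\bk$. We need two properties of the
estimator.

\begin{lemma}\label{lemfit}
Let $v\ge5$, $g\in\mathfrak O(v)$ and $\sigma^2:=\EE\eps^2<\infty$. Under
Assumption \ref{ass} and \eqref{band},
\[
 \|\Delta\|_n=\mathcal O_P(t_n^{-v})
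 \qquad\text{and}\qquad
 \sumk w_\bk\hat\eps_\bk=o_P(n^{-1/2}).
\]
\end{lemma}

The vector $\Delta$ depends on all the errors. We deal with this dependence
through a uniform bound on the increments of the process
\[
 Z_n(x):=\sumk w_\bk\big[\ind\{\eps_\bk\le x_\bk\}-\FF(x_\bk)\big],
 \qquad x\in[-\infty,\infty]^\bK .
\]

\begin{proposition}\label{proposc}
Suppose that $\FF$ has a bounded density. Let $L_n\subset\RR^\bK$ be a
nonrandom linear space of dimension $d_n\ge1$, and let $\delta_n\ge n^{-1/2}$
satisfy $d_n\delta_n\log n\to0$. Then
\[
 \sup\big\{|Z_n(x)-Z_n(y)|:\ x,y\in L_n,\ \|x-y\|_n\le\delta_n\big\}
 =o_P(n^{-1/2}).
\]
\end{proposition}

These two results and a first order expansion of $\FF$ give the main theorem.
Since $3/v<4/(v-1)$, it contains Theorem 3.6 of \citet{KBCD19}.

\begin{theorem}\label{thm}
Let $v\ge5$, $g\in\mathfrak O(v)$ and $\EE\eps^2<\infty$, and let $\FF$ have a
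density $f_\eps$ that is H\"older continuous with exponent $\zeta>3/v$. Under
Assumption \ref{ass} and \eqref{band},
\[
 \sup_{t\in\RR}\Big|\sumk w_\bk\big[\ind\{\hat\eps_\bk\le t\}
 -\ind\{\eps_\bk\le t\}-\eps_\bk f_\eps(t)\big]\Big|=o_P(n^{-1/2}).
\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, $\sqrt n(\hat\FF_n-\FF)$ converges weakly
in $\ell^\infty(\RR)$ to a centred Gaussian process with covariance
\begin{align*}
 \Sigma(t,\tilde t)=\frac{32}{3\pi^2}\Big(
 &\FF(\min(t,\tilde t))-\FF(t)\FF(\tilde t)
  +f_\eps(t)\EE\big[\eps\ind\{\eps\le\tilde t\}\big]\\
 &+f_\eps(\tilde t)\EE\big[\eps\ind\{\eps\le t\}\big]
  +\sigma^2f_\eps(t)f_\eps(\tilde t)\Big).
\end{align*}
\end{corollary}

\begin{remark}
The factor $32/(3\pi^2)$ is the limit of $n\sum_\bk w_\bk^2$. Corollary 3.7 in
the arXiv version of \citet{KBCD19} has $8\pi^2/3$ in its place. That value
cannot be correct, because \eqref{weights} gives $n\sum_\bk w_\bk^2\le2$.
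\end{remark}

\appendix

\section{Proofs}\label{appA}

The letter $C$ stands for positive constants, not always the same, that do not
depend on $n$.

\subsection{Proof of Lemma \ref{lemfit}}\label{secA1}

Let $A:\CC^{\mathcal N_n}\to\CC^\bK$ be the matrix with entries
$\psi_a(z_\bk)$, where $\bk\in\bK$ and $a\in\mathcal N_n$. Adjoints and
operator norms refer to the standard inner product on $\CC^{\mathcal N_n}$ and
to $\langle\cdot,\cdot\rangle_n$ on $\CC^\bK$. By \eqref{fit} the vector of
fitted values is $HY$, where $H:=AA^*$. Let $V_n$ be the range of $A$, which
contains $\one$, and let $\Pi$ be the orthogonal projection onto $V_n$. We
first show that
\begin{equation}\label{close}
 \|H-\Pi\|_{\mathrm{op}}=o(n^{-1/2}).
\end{equation}

Let $u\in C^2(\mathcal D)$, and expand $u$ about $z_\bk$ on each rectangle
$B_\bk$. The linear term integrates to zero by \eqref{bary}, and
$\operatorname{diam}(B_\bk)^2\le C/n$ by Assumption \ref{ass}. Hence
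\begin{equation}\label{midpoint}
 \Big|\sumk w_\bk u(z_\bk)-\int u\,d\lambda\Big|
 \le\frac Cn\max_{|\alpha|=2}\|\partial^\alpha u\|_\infty .
\end{equation}
For $u=\overline{\psi_a}\psi_b$ with $a,b\in\mathcal N_n$, the left side is
the modulus of the $(a,b)$ entry of $A^*A-I$. This function has the form
$P(s)e^{ij\phi}$, where $|j|\le2t_n$ and $P$ is a polynomial of degree at most
$2t_n$, bounded by $(t_n+1)^2$ on $[-1,1]$. By Markov's inequality
\eqref{markov}, each differentiation costs at most a factor $(2t_n)^2$, so the
right side of \eqref{midpoint} is at most $Ct_n^6/n$. Therefore
\[
 \|A^*A-I\|_{\mathrm{op}}\le CD_nt_n^6/n\le Ct_n^8/n=o(n^{-1/2}),
\]
because $v\ge5$ implies $t_n^{16}\le Cn/\log n$. The self-adjoint operator
$H=AA^*$ vanishes on $V_n^\perp$, and its eigenvalues on $V_n$ are eigenvalues
of $A^*A$. This proves \eqref{close}.

Since $\EE\|Y\|_n^2=\|h\|_n^2+\sigma^2\le C$, it follows that
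$\rho:=(H-\Pi)Y$ satisfies $\|\rho\|_n=o_P(n^{-1/2})$. As $Y-\Pi Y$ is
orthogonal to $\one$, we obtain the second assertion:
\[
 \sumk w_\bk\hat\eps_\bk=\langle Y-\Pi Y-\rho,\one\rangle_n
 =-\langle\rho,\one\rangle_n=o_P(n^{-1/2}).
\]

For the first assertion write $\Delta=(\Pi h-h)+\Pi\boldsymbol\eps+\rho$. The
function $s\mapsto(1-s^2)^{-1}$ is convex on $[0,1)$. Thus \eqref{cheb},
\eqref{bary} and Jensen's inequality on each rectangle give, for every
$a\in\mathcal N$,
\[
 \sumk w_\bk|\psi_a(z_\bk)|^2\le\sumk\frac{w_\bk}{1-s_\bk^2}
 \le\int\frac{d\lambda}{1-s^2}=2 .
\]
The terms of \eqref{series} with $m\le t_n$ define a vector in $V_n$, so
\[
 \|\Pi h-h\|_n\le\sqrt2\sum_{(l,m)\in\mathcal N,\ m>t_n}|R(l,m)|
 \le Ct_n^{-v}.
\]
Finally, if $(e_j)$ is an orthonormal basis of $V_n$, then by \eqref{weights}
\[
 \EE\|\Pi\boldsymbol\eps\|_n^2
 =\sigma^2\sum_j\sumk w_\bk^2|e_{j,\bk}|^2\le2\sigma^2D_n/n .
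\]
Altogether $\|\Delta\|_n=\mathcal O_P(t_n^{-v}+t_nn^{-1/2})$, and
$n^{-1/2}\le Ct_n^{-v-3}$ by \eqref{band}. \qed

\subsection{Proof of Proposition \ref{proposc}}

Choose $-\infty=\xi_0<\xi_1<\dots<\xi_n=\infty$ with $\FF(\xi_j)=j/n$. We round
each $x\in L_n$ down and up by setting
\[
 x_\bk^-:=\xi_j,\quad x_\bk^+:=\xi_{j+1}
 \qquad\text{if }\xi_j\le x_\bk<\xi_{j+1}.
\]
Monotonicity of the indicators gives
\begin{equation}\label{sandwich}
 Z_n(x)-Z_n(y)\le Z_n(x^+)-Z_n(y^-)+2/n .
\end{equation}
The vectors $x^-$ and $x^+$ are determined by which of the $n(n-1)$
inequalities $x_\bk\ge\xi_j$, with $\bk\in\bK$ and $0<j<n$, hold. By Lemma
\ref{lemcount} each of them takes at most $n^{2d_n}$ values on $L_n$. Hence
the nonrandom set
\[
 \mathcal P_n:=\{(x^+,y^-):x,y\in L_n,\ \|x-y\|_n\le\delta_n\}
\]
has at most $n^{4d_n}$ elements.

For a fixed pair in $\mathcal P_n$, the difference $Z_n(x^+)-Z_n(y^-)$ is a sum
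of independent centred variables bounded by $2/n$. Since $\FF$ is Lipschitz and
$\sum_\bk w_\bk|x_\bk-y_\bk|\le\|x-y\|_n$, its variance is at most
\[
 \sumk w_\bk^2\big|\FF(x_\bk^+)-\FF(y_\bk^-)\big|
 \le\frac2n\sumk w_\bk\Big(C|x_\bk-y_\bk|+\frac2n\Big)
 \le\frac{C\delta_n}{n}.
\]
Fix $\eta>0$. By Bernstein's inequality \eqref{bernstein} and
$\delta_n\ge n^{-1/2}$, there is a $c>0$, independent of $n$, such that
\begin{align*}
 \PP\Big(\max_{\mathcal P_n}\big[Z_n(x^+)-Z_n(y^-)\big]>\eta n^{-1/2}\Big)
 &\le n^{4d_n}\exp\Big(-\frac{\eta^2}{C(\delta_n+\eta n^{-1/2})}\Big)\\
 &\le\exp\Big(\frac{4d_n\delta_n\log n-c}{\delta_n}\Big)\longrightarrow0 .
\end{align*}
The assertion follows from \eqref{sandwich} and the symmetry between $x$ and
$y$. \qed

\subsection{Proof of Theorem \ref{thm}}

The density $f_\eps$ is uniformly continuous, hence bounded, and it is not
constant, hence $\zeta\le1$. Since $\hat\eps_\bk=\eps_\bk-\Delta_\bk$, the sum
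in the theorem equals
\begin{equation}\label{decomp}
\begin{split}
 \big[Z_n(t\one+\Delta)-Z_n(t\one)\big]
 &+\sumk w_\bk\big[\FF(t+\Delta_\bk)-\FF(t)-f_\eps(t)\Delta_\bk\big]\\
 &-f_\eps(t)\sumk w_\bk\hat\eps_\bk .
\end{split}
\end{equation}
We show that each of the three terms is $o_P(n^{-1/2})$, uniformly in $t$.

Let $L_n$ be the space of real vectors in $V_n+\CC h$, with $V_n$ as in Section
\ref{secA1}. It is nonrandom, has dimension $d_n\le D_n+1\le4t_n^2$, and
contains $t\one$ and $t\one+\Delta$ for every $t\in\RR$. Put
$\delta_n:=t_n^{-3}$. By \eqref{band} we have $d_n\delta_n\log n\to0$, and
$\delta_n\ge n^{-1/2}$ for large $n$. By Lemma \ref{lemfit},
$\PP(\|\Delta\|_n\le\delta_n)\to1$. Thus Proposition \ref{proposc} bounds the
first term.

By H\"older continuity and $1+\zeta\le2$, the modulus of the second term is at
most
\[
 C\sumk w_\bk|\Delta_\bk|^{1+\zeta}\le C\|\Delta\|_n^{1+\zeta}
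 =\mathcal O_P\Big((n^{-1}\log n)^{\frac{v(1+\zeta)}{2(v+3)}}\Big).
\]
The exponent exceeds $1/2$ because $v\zeta>3$. The third term is covered by
Lemma \ref{lemfit}. \qed

\subsection{Proof of Corollary \ref{cor}}

The numbers $c_\bk:=\sqrt n\,w_\bk$ satisfy $\max_\bk c_\bk\to0$ and, by
\eqref{weights},
\[
 \sumk c_\bk^2=\frac{16}{\pi^2q}\sum_{k_1=0}^{q-1}(1-u_{k_1}^2)
 \longrightarrow\frac{16}{\pi^2}\int_0^1(1-s^2)\,ds=\frac{32}{3\pi^2}.
\]
Theorem \ref{thm} gives, uniformly in $t$,
\[
 \sqrt n\big(\hat\FF_n(t)-\FF(t)\big)
 =\sumk c_\bk\big[\ind\{\eps_\bk\le t\}-\FF(t)\big]
  +f_\eps(t)\sumk c_\bk\eps_\bk+o_P(1).
\]
By the Lindeberg--Feller theorem, the finite-dimensional distributions converge
to centred normal laws with covariance $\Sigma$. The first process on the right
is asymptotically tight by the weighted form of Donsker's theorem (Section
\ref{secB2}). So is the second, being a fixed bounded function multiplied by an
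$\mathcal O_P(1)$ variable. Their sum is therefore asymptotically tight, and
weak convergence follows \citep[Theorem 1.5.4]{VW96}. \qed

\section{Auxiliary results}\label{appB}

\subsection{Counting cells}

The following bound is classical. We include its proof for completeness.

\begin{lemma}\label{lemcount}
If $a_1,\dots,a_N$ are affine functions on a real affine space of dimension
$d$, then the map $x\mapsto(\ind\{a_i(x)\ge0\})_{i\le N}$ takes at most
$(N+1)^d$ values.
\end{lemma}

\begin{proof}
We use induction on $N$. The cases $N=0$ and $d=0$ are trivial. The first
$N-1$ indicators divide the space into at most $N^d$ convex cells. If $a_N$ is
constant, it splits none of them. Otherwise each cell that it splits meets the
hyperplane $\{a_N=0\}$, and by the induction hypothesis on this hyperplane
there are at most $N^{d-1}$ such cells. The total is at most
$N^d+N^{d-1}\le(N+1)^d$.
\end{proof}

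\subsection{Classical results}\label{secB2}

A.\,A.\ Markov's inequality \citep[Chapter 4]{DL93} states that a polynomial
$P$ of degree at most $k$ satisfies
\begin{equation}\label{markov}
 \max_{[-1,1]}|P'|\le k^2\max_{[-1,1]}|P| .
\end{equation}
Bernstein's inequality \citep[Section 2.8]{BLM13} states that a sum $S$ of
independent centred variables, each bounded in modulus by $b$, satisfies
\begin{equation}\label{bernstein}
 \PP(S>u)\le\exp\Big(-\frac{u^2}{2\operatorname{Var}(S)+2bu/3}\Big),
 \qquad u>0 .
\end{equation}

The weighted form of Donsker's theorem \citep[Section 2.2]{Kou02} is needed
only for Corollary \ref{cor}. Let the $\eps_\bk$ be independent with a common
continuous distribution function $\FF$. Let $(c_\bk)$ be a triangular array of
constants with $\max_\bk|c_\bk|\to0$ and
$\sum_\bk c_\bk^2\to\gamma^2\in(0,\infty)$. Then
$\sum_\bk c_\bk[\ind\{\eps_\bk\le\cdot\}-\FF]$ converges weakly in
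$\ell^\infty(\RR)$ to the tight process $\gamma\,\mathbb B\circ\FF$, where
$\mathbb B$ is a Brownian bridge.

\end{document}
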